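\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\nnm}{\mathrel{|}\joinrel\nsim}
\newcommand{\md}[1]{\llbracket #1\rrbracket}
\newcommand{\A}{\mathbb{A}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\PInc}{\mathsf{PInc}}
\newcommand{\PInd}{\mathsf{PInd}}
\newcommand{\pref}{^{\mathsf{pref}}}
\newcommand{\sysC}{^{\mathbf{c}}}
\newcommand{\sysCL}{^{\mathbf{cl}}}
\newcommand{\sysP}{^{\mathbf{p}}}
\newcommand{\sysG}{^{\mathbf{p}[\sqcup]}}
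\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\wid}{wd}

\title{On the Axiomatisability of Preferential Entailment for\\ Propositional Team Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper classifies propositional team logics by the axiomatisability of their preferential entailment relations in the sense of Kraus, Lehmann and Magidor. We work over finite signatures and treat every extension of propositional logic that has the empty team property and is closed under conjunction, tensor disjunction and classical substitution. Postulates with a bounded number of antecedents suffice if and only if the logic can express global disjunction, and then System~P, read with that disjunction, is sound and complete. Universal schemata in conjunction and tensor disjunction suffice if and only if the logic is flat. This gives a representation theorem for preferential propositional dependence logic. It also shows that propositional inclusion logic and independence logic have none with boundedly many antecedents per postulate.
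\end{abstract}

\section{Introduction}

Many defaults concern a collection of objects and not a single one: in a typical address table, the postcode determines the town. Team semantics provides formulas for such statements, and the preferential models of Kraus, Lehmann and Magidor~\cite{KLM} (KLM) give a meaning to `typical'. In classical logic, the standing of these models rests on a representation theorem, by which they induce precisely the relations closed under the six rules of System~P. We ask what replaces System~P when formulas are evaluated on teams.

Three papers have developed KLM-style reasoning for teams. Sauerwald, Meier and Kontinen~\cite{SMK} (SMK) proved that preferential propositional dependence logic obeys the weaker System~C and violates the rule (Or). They also showed that the models which do obey System~P behave classically. The same authors then matched System~C with cumulative models, which need not be transitive and whose states carry sets of teams~\cite{KMS}. In~\cite{SKM} they studied the complexity of these models and charted the known classes of entailment relations, with four inclusions whose strictness is left open. None of these papers axiomatises the preferential relations themselves.

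Outside team semantics, missing disjunctions are a known source of trouble. Schlechta characterised the choice functions of smooth transitive models on domains closed under finite unions~\cite{Sch,Roadmap}. Gabbay and Schlechta~\cite{GS} showed that without this closure, cumulativity can split into infinitely many inequivalent conditions. In belief revision, an infinite acyclicity scheme compensates for the lack of disjunction~\cite{DPW}. Falakh, Rudolph and Sauerwald~\cite{FRS} determined when that scheme is redundant, and Yaggie and Tur\'an~\cite{YT}, building on~\cite{TY}, proved that finitely many postulates cannot replace it in Horn logic. These negative results use specially built domains or a specific language. We prove that in a team logic \emph{any} undefinable union of two definable properties rules out all axiomatisations of bounded width.

\paragraph{Contributions.}
We consider all team logics in the sense of Definition~\ref{def:logic}, which asks for the empty team property and for closure under $\wedge$, $\vee$ and classical substitution. They include:
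\begin{itemize}
\item Propositional logic with team semantics \hfill($\TPL$)
\item Propositional dependence logic \hfill($\PDL$)
\item Propositional inclusion and independence logic \hfill($\PInc$, $\PInd$)
\end{itemize}
System~P has two virtues. It has \emph{bounded width}: each rule instance involves at most three antecedents. It is also \emph{schematic}: its rules are universal statements in $\wedge$, $\vee$ and $\models$ that do not depend on the signature. We determine when each virtue can be kept (Theorem~\ref{thm:main}).
\begin{enumerate}
\item Bounded width is possible exactly if the logic expresses global disjunction $\sqcup$. In that case System~P with $\sqcup$ in place of $\vee$ characterises the preferential relations. This applies to $\PDL$. In every other case the necessary width is at least exponential in the number of variables.
\item A schematic axiomatisation, finite or infinite, is possible exactly if the logic is flat. In every team logic, the schematic postulates valid in preferential models are just those valid for all relations closed under KLM's System~CL.
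\item Consequently, no team logic has a finite schematic axiomatisation.
\end{enumerate}
The four open inclusions of~\cite{SKM} are settled as a by-product (Corollary~\ref{cor:landscape}).

\section{Preliminaries}

A \emph{signature} is a non-empty finite set $N$ of propositional variables. We write $\A_N$ for the set of valuations $N\to\{0,1\}$. A \emph{team} over $N$ is a subset of $\A_N$, and a \emph{family} is a set of teams. The set $\PL(N)$ is generated from $p$, $\neg p$ (for $p\in N$), $\bot$ and $\top$ by $\wedge$ and $\vee$.

\paragraph{Team Semantics.}
A team satisfies a literal if all of its members do. Every team satisfies $\top$, only $\emptyset$ satisfies $\bot$, and $\wedge$ is read classically. The \emph{tensor disjunction} is given by
\[
X\models\varphi\vee\psi\quad\text{if}\quad X=Y\cup Z\text{ for some }Y\models\varphi\text{ and }Z\models\psi .
\]
A formula $\varphi$ \emph{defines} the family $\md{\varphi}$ of teams satisfying it. We write $\varphi\models\psi$ for $\md\varphi\subseteq\md\psi$ and $\varphi\equiv\psi$ for $\md\varphi=\md\psi$. For each $B\subseteq\A_N$, the disjunctive normal form of $B$ is a formula $\Theta_B\in\PL(N)$ with $\md{\Theta_B}=\cP(B)$. A formula is \emph{flat} if it is equivalent to some $\Theta_B$.

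\begin{definition}\label{def:logic}
A \emph{team logic} $\LL$ assigns to each signature $N$ a set of formulas $\LL(N)\supseteq\PL(N)$ and a satisfaction relation for teams over $N$ that extends the one above, such that:
\begin{enumerate}[(T1)]
\item $\LL(N)$ is closed under $\wedge$ and $\vee$, with the semantics above.
\item The empty team satisfies every formula.
\item For every map $g\colon\A_N\to\A_M$ and every $\varphi\in\LL(M)$ there is $\varphi^g\in\LL(N)$ such that $X\models\varphi^g$ if and only if $g[X]\models\varphi$.
\end{enumerate}
We call $\LL$ \emph{flat} if all its formulas are flat. We say that $\LL$ \emph{expresses global disjunction} if for all $N$ and all $\varphi,\psi\in\LL(N)$ some formula of $\LL(N)$ defines $\md\varphi\cup\md\psi$. We then fix one and denote it by $\varphi\sqcup\psi$.
\end{definition}

Condition (T3) says that classical formulas may be substituted for variables, up to equivalence.

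\paragraph{Dependence, Inclusion and Independence.}
The logic $\TPL$ has just the formulas $\PL(N)$. The logics $\PDL$, $\PInc$ and $\PInd$ add the following atoms, respectively.
\begin{itemize}
\item $X\models{=}(\vec a,b)$ if any two members of $X$ that agree on $\vec a$ agree on $b$.
\item $X\models\vec a\subseteq\vec b$ if for every $v\in X$ there is $v'\in X$ with $v(\vec a)=v'(\vec b)$.
\item $X\models\vec a\perp_{\vec c}\vec b$ if for all $v,v'\in X$ with $v(\vec c)=v'(\vec c)$ there is $v''\in X$ that agrees with $v$ on $\vec c\,\vec a$ and with $v'$ on $\vec b$.
\end{itemize}
In $\PDL$ the arguments are variables. We use one published result about this logic.

\begin{proposition}[Yang and V\"a\"an\"anen~\cite{YV16}]\label{prop:yv}
The families defined by formulas of $\PDL(N)$ are exactly the non-empty families of teams over $N$ that are closed under subteams.
\end{proposition}

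Hence $\PDL$ satisfies (T3) and expresses global disjunction, although no single context defines $\sqcup$ uniformly~\cite{Yang,Barbero}. In $\PInc$ and $\PInd$ we allow $\PL$-formulas as arguments. Then (T3) follows by induction, because every split of $g[X]$ is the image of a split of $X$. The versions with variables as the only arguments (see~\cite{YV17}) are covered in Corollary~\ref{cor:standard}.

\paragraph{Generic View on Logics.}
A \emph{satisfaction system} $\langle\mathcal L,\Omega,\models\rangle$ consists of a set of formulas, a set of interpretations and a satisfaction relation. Each $\LL(N)$ forms one, with teams as interpretations. We say that an interpretation \emph{separates} $\Gamma\subseteq\mathcal L$ from $\Delta\subseteq\mathcal L$ if it satisfies all members of $\Gamma$ and no member of $\Delta$. The system is \emph{compact} if $\Gamma$ can be separated from $\Delta$ whenever each finite subset of $\Gamma$ can be separated from each finite subset of $\Delta$. A system with only finitely many sets $\md\varphi$ is compact.

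\section{Preferential Reasoning}

Fix a satisfaction system with conjunction. For a binary relation $\nm$ on formulas, we call $\varphi\nm\psi$ a \emph{conditional} with \emph{antecedent} $\varphi$, and $\psi$ a \emph{consequence} of $\varphi$.

\paragraph{Systems C, CL and P.}
\emph{System~C} consists of (Ref) $\varphi\nm\varphi$ and the rules
\begin{gather*}
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\ \text{(LLE)}\qquad
\frac{\varphi\models\psi\quad\gamma\nm\varphi}{\gamma\nm\psi}\ \text{(RW)}\\[1ex]
\frac{\varphi\wedge\psi\nm\gamma\quad\varphi\nm\psi}{\varphi\nm\gamma}\ \text{(Cut)}\qquad
\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\wedge\psi\nm\gamma}\ \text{(CM)}.
\end{gather*}
\emph{System~CL}, \emph{System~P} and, where $\sqcup$ is available, \emph{System~P$[\sqcup]$} extend it, respectively, by
\begin{gather*}
\frac{\varphi_0\nm\varphi_1\quad\cdots\quad\varphi_{n-1}\nm\varphi_n\quad\varphi_n\nm\varphi_0}{\varphi_0\nm\varphi_n}\ \text{(Loop), for all }n\geq1,\\[1ex]
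\frac{\varphi\nm\gamma\quad\psi\nm\gamma}{\varphi\vee\psi\nm\gamma}\ \text{(Or)},\qquad
\frac{\varphi\nm\gamma\quad\psi\nm\gamma}{\varphi\sqcup\psi\nm\gamma}\ (\text{Or}_\sqcup).
\end{gather*}

\paragraph{Ordered and Preferential Models.}
Consider a triple $\mathbb W=\langle\cS,\ell,\prec\rangle$, where $\prec$ is a strict partial order on a set $\cS$ of states and $\ell\colon\cS\to\cP(\Omega)$. A state $s$ \emph{satisfies} $\varphi$ if $\ell(s)\subseteq\md\varphi$. It is \emph{minimal for} $\varphi$ if it satisfies $\varphi$ and no $s'\prec s$ does.

\begin{definition}[KLM~\cite{KLM}]
The triple $\mathbb W$ is an \emph{ordered model} if it is \emph{smooth}: whenever $s$ satisfies $\varphi$, some $s'\preceq s$ is minimal for $\varphi$. It is a \emph{preferential model} if, in addition, each label consists of a single interpretation. It induces the relation in which $\varphi\nm_{\mathbb W}\psi$ holds if every state that is minimal for $\varphi$ satisfies $\psi$.
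\end{definition}

Finite partial orders are always smooth. Smoothness yields the following principle:
\begin{equation}\label{eq:descent}
\text{if $\varphi\nm_{\mathbb W}\psi$ and $s$ satisfies $\varphi$, then some $s'\preceq s$ satisfies $\psi$.}
\end{equation}
The next lemma is due to KLM for classical logic. We include the proof to show that it needs no negation.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item Under System~C, the consequences of a formula are closed under $\wedge$. If $\varphi\nm\psi$ and $\psi\nm\varphi$, then $\varphi$ and $\psi$ have the same consequences.
\item The relation induced by an ordered model satisfies System~CL.
\item For a team logic $\LL$, every relation on $\LL(N)$ that satisfies System~CL is induced by a finite ordered model.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varphi\nm\psi$ and $\varphi\nm\gamma$. We have $\varphi\wedge\psi\nm\gamma$ by (CM) and $(\varphi\wedge\psi)\wedge\gamma\nm\psi\wedge\gamma$ by (Ref) and (RW). Two uses of (Cut) give $\varphi\nm\psi\wedge\gamma$. In the second claim, both formulas have the same consequences as $\varphi\wedge\psi$, by (CM), (Cut) and (LLE).

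(b) (Ref), (LLE) and (RW) are clear. If $\varphi\nm\psi$, then by smoothness $\varphi$ and $\varphi\wedge\psi$ have the same minimal states, which gives (Cut) and (CM). For (Loop), let $s$ be minimal for $\varphi_0$. By~\eqref{eq:descent} there are $s''\preceq s'\preceq s$ such that $s'$ satisfies $\varphi_n$ and $s''$ satisfies $\varphi_0$. Then $s''=s$, and so $s'=s$.

(c) Put $C(\varphi)=\bigcap\{\md\psi\mid\varphi\nm\psi\}$. There are only finitely many families, so by (a) and (RW) we have $\varphi\nm\psi$ if and only if $C(\varphi)\subseteq\md\psi$. As states, take the strongly connected components of the directed graph $\nm$. Equivalent formulas share a component, so there are finitely many. Every edge inside a component lies on a cycle and can be reversed by (Loop). Thus $C$ is constant on components by (a), and we use it as the labelling. Let $s\prec t$ if $s\neq t$ and $s$ is reachable from $t$. The component of $\gamma$ satisfies $\varphi$ exactly if $\gamma\nm\varphi$. Hence the component of $\varphi$ is the least state satisfying $\varphi$, and the model induces~$\nm$.
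\end{proof}

\paragraph{Classes of Entailment Relations.}
For a team logic $\LL$, the class $\LL\pref$ contains the relations on the sets $\LL(N)$ that are induced by preferential models. We call these relations \emph{preferential}. The classes $\LL\sysC$, $\LL\sysCL$, $\LL\sysP$ and $\LL\sysG$ contain the relations that satisfy the corresponding system.

\begin{definition}
A \emph{postulate of width at most $k$} over $N$ is a property of relations $\nm$ on $\LL(N)$ that depends only on the sets of consequences of $k$ fixed formulas. We write $\wid_\LL(N)$ for the least $k$ such that some set of postulates of width at most $k$ is satisfied by exactly the preferential relations on $\LL(N)$. The class $\LL\pref$ has \emph{bounded width} if $\wid_\LL$ is bounded.
\end{definition}

This notion is modelled on the $k$-ary axiomatisations of database theory~\cite{CFP}, and it is very permissive. Every instance of a rule with $k$ conditionals has width at most $k$. The rule may contain negated conditionals, arbitrary connectives, and arbitrary side conditions that do not mention $\nm$. It may also change with the signature.

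\begin{definition}
A \emph{schematic postulate} is a universal first-order sentence without equality whose function symbols are $\wedge,\vee,\bot,\top$ and whose relation symbols are $\models$ and $\nm$. It is evaluated for a relation on $\LL(N)$ by letting its variables range over $\LL(N)$. The class $\LL\pref$ is \emph{schematically axiomatisable} if a single, possibly infinite, set of schematic postulates defines the preferential relations over every signature.
\end{definition}

Systems C, CL and P are schematic.

\section{Axiomatisability of Preferential Entailments}

\begin{table}[tb]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Class}&\textbf{Bounded width}&\textbf{Schematic}&\textbf{Result}\\\midrule
$\TPL\pref$&no&yes (System~CL)&Thm.~\ref{thm:main}\\
$\PDL\pref$&yes (System~P$[\sqcup]$)&no&Thm.~\ref{thm:main}\\
$\PInc\pref$&no&no&Cor.~\ref{cor:standard}\\
$\PInd\pref$&no&no&Cor.~\ref{cor:standard}\\\bottomrule
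\end{tabular}
\caption{Axiomatisations available for the standard team logics.}
\label{tab:overview}
\end{table}

This section proves the following classification. Table~\ref{tab:overview} lists its main instances.

\begin{theorem}\label{thm:main}
Let $\LL$ be a team logic in the sense of Definition~\ref{def:logic}.
\begin{enumerate}
\item If $\LL$ expresses global disjunction, then $\LL\pref=\LL\sysG$, and so $\wid_\LL(N)\leq3$ for all $N$.
\item Otherwise there is $c>0$ such that $\wid_\LL(N)\geq c\cdot2^{|N|/2}$ for all sufficiently large $N$.
\item A schematic postulate holds throughout $\LL\pref$ if and only if it holds throughout $\LL\sysCL$.
\item $\LL\pref$ is schematically axiomatisable if and only if $\LL$ is flat, and then $\LL\pref=\LL\sysCL$.
\item No finite set of schematic postulates axiomatises $\LL\pref$.
\end{enumerate}
\end{theorem}

\subsection{Logics with Global Disjunction}

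We adapt the canonical model of KLM. Their states use all interpretations that satisfy the consequences of a formula, and their verification uses material implication. We keep only those interpretations that satisfy as little else as possible, which makes implication unnecessary.

\begin{theorem}\label{thm:rep}
Consider a compact satisfaction system in which any two formulas have a conjunction $\wedge$ and a global disjunction $\sqcup$. A relation is induced by a preferential model if and only if it satisfies System~P$[\sqcup]$.
\end{theorem}

\begin{proof}
A state that is minimal for $\varphi\sqcup\psi$ carries a single interpretation, so it is minimal for $\varphi$ or for $\psi$. With Lemma~\ref{lem:basic}(b), this gives soundness.

Now let $\nm$ satisfy System~P$[\sqcup]$. Call $\omega\in\Omega$ \emph{tight for} $\alpha$ if $\omega$ satisfies all consequences of $\alpha$, and for every $\varphi$ with $\omega\models\varphi$ there is $\chi$ with $\omega\not\models\chi$ and $\alpha\nm\varphi\sqcup\chi$. We establish three facts.

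\smallskip\noindent
(i) \emph{If $\alpha\nnm\beta$, then some $\omega$ with $\omega\not\models\beta$ is tight for $\alpha$.}
By Zorn's lemma, choose a maximal set $\Delta\ni\beta$ such that no finite global disjunction of members of $\Delta$ is a consequence of $\alpha$. By Lemma~\ref{lem:basic}(a), (RW) and compactness, some $\omega$ separates the consequences of $\alpha$ from $\Delta$. If $\omega\models\varphi$, then $\varphi\notin\Delta$. Maximality and (RW) now give $\alpha\nm\varphi\sqcup\chi$ for a global disjunction $\chi$ of members of $\Delta$, and $\omega\not\models\chi$.

\smallskip\noindent
(ii) \emph{If $\omega$ is tight for $\alpha$, $\omega\models\varphi$ and $\varphi\models\alpha$, then $\omega$ satisfies all consequences of $\varphi$.}
Let $\varphi\nm\psi$, and take $\chi$ with $\omega\not\models\chi$ and $\alpha\nm\varphi\sqcup\chi$. Both $\varphi$ and $\alpha\wedge\chi$ have the consequence $\psi\sqcup\chi$. By $(\text{Or}_\sqcup)$ and (LLE), so does $\alpha\wedge(\varphi\sqcup\chi)\equiv\varphi\sqcup(\alpha\wedge\chi)$. Then (Cut) gives $\alpha\nm\psi\sqcup\chi$, whence $\omega\models\psi$.

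\smallskip\noindent
(iii) \emph{If $\alpha\sqcup\varphi\nm\alpha$, then the same interpretations are tight for $\alpha$ and for $\alpha\sqcup\varphi$.}
Indeed, $\alpha\nm\alpha\sqcup\varphi$ always holds, so the two formulas have the same consequences by Lemma~\ref{lem:basic}(a).

\smallskip
The states of our model are the pairs $(\omega,\alpha)$ with $\omega$ tight for $\alpha$, labelled by $\omega$. Put
\[
(\omega',\alpha')\prec(\omega,\alpha)\quad\text{if}\quad\alpha\models\alpha'\text{ and }\omega'\not\models\alpha .
\]
This relation is irreflexive by (Ref), and it is transitive. Let $(\omega,\alpha)$ be a state with $\omega\models\varphi$.

Suppose that $\alpha\sqcup\varphi\nm\alpha$. We claim that $(\omega,\alpha)$ is minimal for $\varphi$. Otherwise, take $(\omega',\alpha')\prec(\omega,\alpha)$ with $\omega'\models\varphi$. From $\alpha\sqcup\varphi\nm\alpha'$ and $\alpha'\nm\alpha'$ we obtain $\alpha'\sqcup\varphi\nm\alpha'$ by $(\text{Or}_\sqcup)$ and (LLE). By (iii), $\omega'$ is tight for $\alpha'\sqcup\varphi$. It satisfies the stronger formula $\alpha\sqcup\varphi$, so (ii) gives $\omega'\models\alpha$, a contradiction.

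Suppose instead that $\alpha\sqcup\varphi\nnm\alpha$. By (i) there is a state $(\omega',\alpha\sqcup\varphi)$ with $\omega'\not\models\alpha$. It lies below $(\omega,\alpha)$ and satisfies $\varphi$. By the preceding paragraph, it is minimal for $\varphi$.

Thus the model is smooth, and every state $(\omega,\alpha)$ that is minimal for $\varphi$ has $\alpha\sqcup\varphi\nm\alpha$. By (iii) and (ii), such a state satisfies all consequences of $\varphi$. Conversely, if $\varphi\nnm\psi$, then (i) provides a state $(\omega,\varphi)$ with $\omega\not\models\psi$, and this state is minimal for $\varphi$.
\end{proof}

\subsection{Logics without Global Disjunction}

Fix a team logic $\LL$. For a family $\cX$ over $N$, let $\hull(\cX)$ be the intersection of all definable families that include $\cX$. It is definable, since the intersection is finite. By (T2), adding $\emptyset$ to a family does not change its hull. We say that $\LL$ \emph{fuses} if $\{v,w\}\in\hull(\{\{v\},\{w\}\})$ for all $N$ and all $v,w\in\A_N$.

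\begin{lemma}\label{lem:hull}
Let $\cX,\cX'$ be families over $N$, and let $B\subseteq\A_N$.
\begin{enumerate}[(a)]
\item If $Y\in\hull(\cX)$, then $Y\subseteq\bigcup\cX$.
\item If $Y\in\hull(\cX)$ and $g\colon\A_N\to\A_M$, then $g[Y\cap B]\in\hull(\{g[X\cap B]\mid X\in\cX\})$.
\item If $\LL$ does not fuse, $\cX\subseteq\cP(B)$ and $\cX'\subseteq\cP(\A_N\setminus B)$, then $\hull(\cX\cup\cX')=\hull(\cX)\cup\hull(\cX')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All members of $\cX$ satisfy $\Theta_{\bigcup\cX}$.

(b) Let $\varphi$ define the hull on the right. A team $Z$ satisfies $\Theta_{\A_N\setminus B}\vee(\Theta_B\wedge\varphi^g)$ exactly if $g[Z\cap B]\models\varphi$. This holds for all members of $\cX$, and therefore for $Y$.

(c) Take valuations $v,w$ with $\{v,w\}\notin\hull(\{\{v\},\{w\}\})$, and let $Y\in\hull(\cX\cup\cX')$. The map that sends $B$ to $v$ and its complement to $w$ sends each member of $\cX\cup\cX'$ to $\emptyset$, $\{v\}$ or $\{w\}$. By (b), used with $\A_N$ in place of $B$, it does not send $Y$ to $\{v,w\}$. So $Y$ lies within $B$ or within its complement. Now apply (b) to that set and the identity map. The other inclusion is trivial.
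\end{proof}

We will build relations that are not preferential, yet agree with a preferential relation on any $k$ antecedents. Fix a family $\cY$ over $N$, whose members we call \emph{blockers}. A formula is \emph{blocked} if some blocker satisfies it, and \emph{free} otherwise. A \emph{chain} is a finite sequence of teams. For a formula $\varphi$, it \emph{selects} its first member that satisfies $\varphi$, if there is one.

\begin{lemma}\label{lem:local}
Let a family $\mu(\varphi)\subseteq\md\varphi$ be given for each free $\varphi$, and suppose that the following holds.
\begin{itemize}
\item[$(*)$] For every set $\Phi$ of at most $k$ free formulas, every $\varphi\in\Phi$ and every $X\in\mu(\varphi)$, some chain selects $X$ for $\varphi$ and selects, for each $\psi\in\Phi$, either nothing or a member of $\mu(\psi)$.
\end{itemize}
Put $\mu(\varphi)=\cY\cap\md\varphi$ for blocked $\varphi$, and define $\varphi\nm_\mu\psi$ by $\mu(\varphi)\subseteq\md\psi$. If $\nm_\mu$ is not preferential, then $\wid_\LL(N)>k$.
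\end{lemma}

\begin{proof}
Let $\Psi$ be a set of at most $k$ formulas, and let $\Phi$ consist of its free members. For each $\varphi\in\Psi$ and $X\in\mu(\varphi)$ we choose a chain. If $\varphi$ is blocked, it is the one-element chain $X$. If $\varphi$ is free, it is the chain from $(*)$, preceded by all blockers. In both cases the chain selects $X$ for $\varphi$, and for each $\psi\in\Psi$ it selects nothing or a member of $\mu(\psi)$.

Take the positions in these chains as states, labelled by their teams. Let $s\prec s'$ if $s$ precedes $s'$ in the same chain. This is a finite preferential model, and for $\psi\in\Psi$ the teams at its minimal states for $\psi$ are exactly the members of $\mu(\psi)$. So $\nm_\mu$ agrees with a preferential relation on all conditionals with antecedent in $\Psi$. As $\Psi$ was arbitrary, $\nm_\mu$ satisfies every postulate of width at most $k$ that all preferential relations satisfy.
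\end{proof}

Logics that fuse are handled by a long cycle.

\begin{proposition}\label{prop:cycle}
If $\LL$ fuses and $2^{|N|}\geq\max(k+1,4)$, then $\wid_\LL(N)>k$.
\end{proposition}

\begin{proof}
Let $n=\max(k+1,4)$, and choose distinct $v_i\in\A_N$ for $i\in\mathbb Z_n$. The blockers are the teams $\{v_i,v_j\}$ with $j\notin\{i-1,i,i+1\}$. For free $\varphi$, put $I(\varphi)=\{i\mid\{v_i\}\models\varphi\}$. Since $\LL$ fuses, any two members of $I(\varphi)$ are neighbours, so $|I(\varphi)|\leq2$. Let $\mu(\varphi)=\{\{v_{i+1}\}\}$ if $I(\varphi)=\{i,i+1\}$, and let $\mu(\varphi)=\{\{v_i\}\mid i\in I(\varphi)\}$ if $|I(\varphi)|\leq1$.

Given a set $\Phi$ of at most $k<n$ free formulas, choose $r$ with $I(\psi)\neq\{r,r+1\}$ for all $\psi\in\Phi$. In the chain $\{v_r\},\{v_{r-1}\},\dots,\{v_{r-n+1}\}$, the team $\{v_{i+1}\}$ precedes $\{v_i\}$ for every $i\neq r$. This proves $(*)$.

The formulas $\gamma_i=\Theta_{\{v_i,v_{i+1}\}}$ are free, and $\mu(\gamma_i)=\{\{v_{i+1}\}\}$. Hence $\gamma_i\nm_\mu\gamma_{i+1}$ for all $i\in\mathbb Z_n$, but $\gamma_0\nnm_\mu\gamma_{n-1}$. So $\nm_\mu$ violates (Loop) and is not preferential.
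\end{proof}

The remaining case is the heart of the proof, since all we know about the logic is that one union is undefinable. We arrange copies of a witness into levels $0,\dots,n$. Our relation will say that each level is superseded by the next, but not that level $0$ is superseded by level $n$. Every antecedent that could compare any other two distant levels will be blocked.

\begin{proposition}\label{prop:ladder}
Suppose that $\LL$ neither fuses nor expresses global disjunction. Then there is a constant $d$ such that $\wid_\LL(N)>k$ whenever $k\geq1$ and $2^{|N|}\geq d(2k+3)^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: a minimal witness.}
Over some signature $M$ there are definable families $\mathcal D_1,\mathcal D_2$ and a team $Y\in\hull(\mathcal D_1\cup\mathcal D_2)$ that lies in neither. Choose an inclusion-minimal $\cX\subseteq\mathcal D_1\cup\mathcal D_2$ with $Y\in\hull(\cX)$. Then $\emptyset\notin\cX$. Moreover $|\cX|\geq2$, since $\cX$ is included in neither $\mathcal D_i$. Let $P$ be an inclusion-minimal member of $\cX$, and put $\cH=\cX\setminus\{P\}$. By these choices,
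\begin{equation}\label{eq:witness}
Y\notin\hull(\{P\}),\qquad Y\notin\hull(\cH),\qquad P\neq\emptyset,\qquad H\not\subseteq P\ \text{ for all }H\in\cH .
\end{equation}
Let $V=\bigcup\cX$ and $d=|V|$. Lemma~\ref{lem:hull}(a) gives $Y\subseteq V$.

\smallskip\noindent\emph{Step 2: the levels.}
Put $n=2k+2$ and
\[
E=\{(i,j)\mid 0\leq i,\ i+2\leq j\leq n\}\setminus\{(0,n)\}.
\]
The pairs $i<j$ outside $E$ are the edges of the cycle $0,1,\dots,n,0$, which has no triangle. Let
\[
U=\{(v,i)\mid v\in P,\ 0\leq i\leq n\}\ \cup\ \{(v,i,j)\mid v\in V\setminus P,\ (i,j)\in E\}.
\]
As $|U|\leq d(n+1)^2$, we may regard $U$ as a subset of $\A_N$. The \emph{block} $B_i$ consists of the points of $U$ with second coordinate $i$. It contains the copy $P_i=P\times\{i\}$ of $P$. For $(i,j)\in E$ define $e_{ij}\colon V\to B_i$ by $e_{ij}(v)=(v,i)$ if $v\in P$, and $e_{ij}(v)=(v,i,j)$ otherwise. Let $g\colon U\to V$ return the first coordinate. We extend these maps arbitrarily to $\A_M$ and $\A_N$. The \emph{levels} and the blockers are
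\[
\cK_j=\{P_j\}\cup\{e_{ij}[H]\mid (i,j)\in E,\ H\in\cH\}\quad(0\leq j\leq n),\qquad
\cY=\{e_{ij}[Y]\mid(i,j)\in E\}.
\]
They have three properties.
\begin{enumerate}[(K1)]
\item If $(i,j)\in E$, $P_i\models\varphi$ and $\cK_j\subseteq\md\varphi$, then $\varphi$ is blocked.
\item If $i<j$ and $(i,j)\notin E$, then $\hull(\cK_i\cup\cK_j)$ contains no blocker.
\item No member of $\cK_j$ belongs to $\hull(\bigcup_{i<j}\cK_i)$.
\end{enumerate}
For (K1), note that $e_{ij}[P]=P_i$. So $e_{ij}[X]\models\varphi$ for all $X\in\cX$, and $e_{ij}[Y]\models\varphi$ by Lemma~\ref{lem:hull}(b).

For (K2), suppose that the hull contains a blocker, and let $B_m$ be the block in which this blocker lies. Each member of $\cK_i\cup\cK_j$ lies within a single block. If $m\in\{i,j\}$, then neither $(m,i)$ nor $(m,j)$ is in $E$, so the only member within $B_m$ is $P_m$. If $m\notin\{i,j\}$, then all members within $B_m$ are copies of members of $\cH$. Lemma~\ref{lem:hull}(b), applied to $B_m$ and $g$, gives $Y\in\hull(\{P\})$ or $Y\in\hull(\cH)$. Both contradict~\eqref{eq:witness}.

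For (K3), by~\eqref{eq:witness} the team $P_j$ contains a point $(v,j)$, and each $e_{ij}[H]$ contains a point $(v,i,j)$. No such point occurs at a level below $j$, so Lemma~\ref{lem:hull}(a) applies.

\smallskip\noindent\emph{Step 3: the relation.}
For free $\varphi$, put $I(\varphi)=\{j\mid\cK_j\subseteq\md\varphi\}$ and $m(\varphi)=\max(I(\varphi)\cup\{0\})$. By (K1), no two members of $I(\varphi)$ form a pair in $E$. Hence $|I(\varphi)|\leq2$. Define
\[
\mu_0(\varphi)=\md\varphi\cap\bigcup_{j\geq m(\varphi)}\cK_j,\qquad
\mu(\varphi)=\begin{cases}\mu_0(\varphi)\cup\{P_0\}&\text{if }I(\varphi)=\{0,n\},\\ \mu_0(\varphi)&\text{otherwise.}\end{cases}
\]
Since $\cK_0=\{P_0\}$, we have $\mu(\varphi)\subseteq\md\varphi$.

\smallskip\noindent\emph{Step 4: condition $(*)$ holds.}
Let $\Phi$, $\varphi$ and $X$ be as in $(*)$.

First let $X\in\mu_0(\varphi)$, say $X\in\cK_j$ with $j\geq m(\varphi)$. For each $i>j$ choose $X_i\in\cK_i\setminus\md\varphi$, and put $X_j=X$. The chain $X_n,X_{n-1},\dots,X_j$ selects $X$ for $\varphi$. Suppose that it selects $X_i$ for $\psi\in\Phi$. Then every level above $i$ has a member that violates $\psi$. So $i\geq m(\psi)$ and $X_i\in\mu_0(\psi)$.

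Now let $X=P_0$ and $I(\varphi)=\{0,n\}$. The sets $I(\psi)$ for $\psi\in\Phi$ have at most $2k<n-1$ elements in total. So there is $r\in\{0,\dots,n-2\}$ such that $r+1$ lies in none of them. Consider the chain $P_r,P_{r-1},\dots,P_0$. For $1\leq i\leq r$ we have $(i,n)\in E$, so $P_i\not\models\varphi$ by (K1). Hence the chain selects $P_0$ for $\varphi$.

Suppose that this chain selects $P_i$ for $\psi\in\Phi$, and put $j=m(\psi)$. If $j\leq i$, then $P_i\in\mu_0(\psi)$. If $j>i$, then $j\in I(\psi)$, and $(i,j)\notin E$ by (K1). We cannot have $j=i+1$: for $i=r$ this contradicts the choice of $r$, and for $i<r$ the earlier team $P_{i+1}$ would satisfy $\psi$. So $(i,j)=(0,n)$. Then $I(\psi)=\{0,n\}$ and $P_0\in\mu(\psi)$.

\smallskip\noindent\emph{Step 5: the relation $\nm_\mu$ is not preferential.}
Let $\delta_j$ define $\hull(\cK_j)$. Let $\gamma_j$ define $\hull(\cK_j\cup\cK_{j+1})$ for $j<n$, and let $\gamma$ define $\hull(\cK_0\cup\cK_n)$. By (K2), the formulas $\gamma_j$ and $\gamma$ are free. Thus $I(\gamma_j)=\{j,j+1\}$ and $I(\gamma)=\{0,n\}$. By (K3) we get $\mu(\gamma_j)=\cK_{j+1}$, so
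\[
\delta_j\models\gamma_j\quad\text{and}\quad\gamma_j\nm_\mu\delta_{j+1}\qquad(0\leq j<n).
\]
Because $(0,n)\notin E$, no member of $\cK_n$ meets $B_0$. Lemma~\ref{lem:hull}(a) gives $P_0\not\models\delta_n$, and as $P_0\in\mu(\gamma)$ we obtain $\gamma\nnm_\mu\delta_n$. Lemma~\ref{lem:hull}(c) gives $\md\gamma=\md{\delta_0}\cup\md{\delta_n}$.

Suppose that a preferential model induces $\nm_\mu$. Then some state $s$ that is minimal for $\gamma$ violates $\delta_n$. It carries a single team, so it satisfies $\delta_0$. Using~\eqref{eq:descent} $n$ times, we find $s'\preceq s$ that satisfies $\delta_n$, and hence $\gamma$. Minimality forces $s'=s$, a contradiction. Lemma~\ref{lem:local} completes the proof.
\end{proof}

\subsection{Schematic Postulates}

A state of an ordered model carries a family of teams, whereas a state of a preferential model carries one team. Fresh variables allow us to pack a family into one team, and $\wedge$ and $\vee$ cannot detect the packing.

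\begin{proposition}\label{prop:pack}
For every team logic $\LL$, a schematic postulate that fails for some member of $\LL\sysCL$ fails for some member of $\LL\pref$.
\end{proposition}

\begin{proof}
Let ${\nm}\in\LL\sysCL$ be a relation on $\LL(N)$. By Lemma~\ref{lem:basic}(c), it is induced by a finite ordered model $\langle\cS,\ell,\prec\rangle$. Choose a signature $T$, disjoint from $N$, that is large enough to give each team $X$ over $N$ its own \emph{tag} $t_X\in\A_T$. Identify $\A_{N\cup T}$ with $\A_N\times\A_T$, and let $\pi$ be the projection to $\A_N$. The \emph{fibres} of a team $Z$ over $N\cup T$ are the teams $Z_t=\{v\mid(v,t)\in Z\}$ for $t\in\A_T$. For $\varphi\in\LL(N)$ put
\[
\varphi^*=\bigvee_{t\in\A_T}\bigl(\Theta_{\A_N\times\{t\}}\wedge\varphi^\pi\bigr).
\]
Then $Z\models\varphi^*$ if and only if every fibre of $Z$ satisfies $\varphi$. To split a team is to split each of its fibres, so
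\[
(\varphi\vee\psi)^*\equiv\varphi^*\vee\psi^*,\qquad(\varphi\wedge\psi)^*\equiv\varphi^*\wedge\psi^*,\qquad\bot^*\equiv\bot,\qquad\top^*\equiv\top .
\]
For a family $\cX$ over $N$, let $Z(\cX)=\bigcup_{X\in\cX}X\times\{t_X\}$. By (T2),
\begin{equation}\label{eq:pack}
Z(\cX)\models\varphi^*\iff\cX\subseteq\md\varphi .
\end{equation}
We have $\varphi\models\psi$ if and only if $\varphi^*\models\psi^*$. One direction holds fibre by fibre, and the other follows from~\eqref{eq:pack} with $\cX=\{X\}$.

Relabel each state $s$ by the single team $Z(\ell(s))$. The result $\mathbb W$ is finite, so it is a preferential model for $\LL(N\cup T)$. By~\eqref{eq:pack}, $\varphi\nm\psi$ holds exactly if $\varphi^*\nm_{\mathbb W}\psi^*$. Both $\models$ and $\nm_{\mathbb W}$ respect equivalence. Therefore, if $\varphi_1,\dots,\varphi_m$ refute a schematic postulate for $\nm$, then $\varphi_1^*,\dots,\varphi_m^*$ refute it for $\nm_{\mathbb W}$.
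\end{proof}

The first half of the next proof reads a team as a set-valued label, as was done for cumulative models in~\cite[Thm.~15]{KMS}.

\begin{proposition}\label{prop:flat}
A team logic $\LL$ satisfies $\LL\pref=\LL\sysCL$ if and only if it is flat.
\end{proposition}

\begin{proof}
If $\LL$ is flat, then $\bigcup\cX\models\varphi$ is equivalent to $\cX\subseteq\md\varphi$. So we may replace each label of an ordered model by its union, and Lemma~\ref{lem:basic} gives $\LL\pref=\LL\sysCL$.

Suppose that every definable family has the form $\hull(\{X\})$. By Lemma~\ref{lem:hull}(a), the equation $\cP(B)=\hull(\{X\})$ forces $X=B$. So $\hull(\{B\})=\cP(B)$ for all $B$, and $\LL$ is flat.

If $\LL$ is not flat, we can therefore choose $\theta$ such that $\md\theta$ is not of this form. In particular $\theta\not\models\bot$. The ordered model with one state, labelled $\md\theta$, induces a relation ${\nm}\in\LL\sysCL$ with $\theta\nnm\bot$. Suppose that a preferential model induces it too. Then some state $s$ that is minimal for $\theta$ carries a non-empty team $X$. Let $\chi$ define $\hull(\{X\})$. As $\chi\models\theta$, the state $s$ is minimal for $\chi$, so $\chi\nnm\bot$. But $\theta\not\models\chi$, so no state of the one-state model satisfies $\chi$, and $\chi\nm\bot$. This is a contradiction.
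\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~1 is Theorem~\ref{thm:rep} for $\LL(N)$. Item~2 follows from Proposition~\ref{prop:cycle} if $\LL$ fuses and from Proposition~\ref{prop:ladder} if it does not. Item~3 combines Lemma~\ref{lem:basic}(b) with Proposition~\ref{prop:pack}. By item~3, a schematic axiomatisation forces $\LL\pref=\LL\sysCL$. As System~CL is schematic, item~4 follows from Proposition~\ref{prop:flat}.

For item~5, a finite schematic axiomatisation would make $\LL$ flat by item~4. Its instances have bounded width, so $\LL$ would express global disjunction by item~2. But $p\sqcup\neg p$ is not flat.
\end{proof}

\subsection{The Standard Logics}

The logic $\TPL$ is flat, while $\PDL$ is not flat and expresses global disjunction. This accounts for the first two rows of Table~\ref{tab:overview}. Independence logic extends $\PDL$, yet it loses global disjunction.

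\begin{lemma}\label{lem:ind}
Let $u,w,x_1,x_2,x_3$ be distinct valuations, and put $X_i=\{u,w,x_1,x_2,x_3\}\setminus\{x_i\}$. In $\PInd$, the team $\{u,w\}$ belongs to $\hull(\{X_1,X_2,X_3\})$ but to no $\hull(\{X_i\})$. Hence $\PInd$ does not express global disjunction.
\end{lemma}

\begin{proof}
Given $i$, choose classical formulas $a,b$ that take the values $00$ on $u$, $11$ on $w$, and $01$ and $10$ on the other two members of $X_i$. Then $a\perp b$ holds in $X_i$ and fails in $\{u,w\}$.

Next, a formula that holds in a team holds in each singleton subteam. This follows by induction, as independence atoms hold in all singletons. We now show by induction on $\varphi$: \emph{if $\{u,w\}\subseteq Z_i\subseteq X_i$ and $Z_i\models\varphi$ for $i=1,2,3$, then $\{u,w\}\models\varphi$.} Literals, constants and conjunctions are immediate.

Suppose that $\vec a\perp_{\vec c}\vec b$ fails in $\{u,w\}$. Then $u$ and $w$ agree on $\vec c$, differ on $\vec a$ and differ on $\vec b$. Each $Z_i$ must realise the two distinct values $(u(\vec a),w(\vec b))$ and $(w(\vec a),u(\vec b))$, and neither $u$ nor $w$ realises one of them. So $x_1,x_2,x_3$ take pairwise different values from a two-element set, which is impossible.

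For $\psi\vee\psi'$, write $Z_i=Y_i\cup Y_i'$ with $Y_i\models\psi$ and $Y_i'\models\psi'$. If all $Y_i$ include $\{u,w\}$, or all $Y'_i$ do, the induction hypothesis and (T2) apply. Otherwise some $Y_i'$ and some $Y_j$ meet $\{u,w\}$. Then each of $\psi,\psi'$ holds in one of $\{u\},\{w\}$, and each of $\{u\},\{w\}$ satisfies one of $\psi,\psi'$. So one of the singletons satisfies $\psi$ and the other satisfies $\psi'$, as required.
\end{proof}

\begin{corollary}\label{cor:standard}
The classes $\PInc\pref$ and $\PInd\pref$ do not have bounded width and are not schematically axiomatisable. The same holds if only variables may be arguments of atoms.
\end{corollary}

\begin{proof}
The formulas $p\subseteq q$ and $p\perp p$ are not flat. By induction, every family definable in $\PInc$ is closed under unions of teams, so $\PInc$ fuses. The first claim now follows from Proposition~\ref{prop:cycle}, Lemma~\ref{lem:ind} and Theorem~\ref{thm:main}.

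With variables as arguments, (T3) still holds for maps that arise by substituting variables for variables. Propositions~\ref{prop:cycle} and~\ref{prop:flat} do not use (T3), and Proposition~\ref{prop:pack} uses it only for a projection. So only the width for independence logic needs an argument.

Call a set $V$ of valuations \emph{named} if each subset of $V$ has the form $\{v\in V\mid v(p)=1\}$ for a variable $p$. On a named set, every map into some $\A_M$ agrees with one that arises by substituting variables. Hence Lemma~\ref{lem:hull} holds for families of subteams of a named set. Lemma~\ref{lem:ind} holds if its five valuations form a named set, and $p\perp p$ shows that the logic does not fuse. The proof of Proposition~\ref{prop:ladder} now applies with $Y=\{u,w\}$ and $\cX\subseteq\{X_1,X_2,X_3\}$, provided that we realise $U$ as a named set over a sufficiently large signature.
\end{proof}

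\begin{corollary}\label{cor:landscape}
The equalities and strict inclusions in Figure~\ref{fig:landscape} hold.
\end{corollary}

\begin{proof}
A relation in $\TPL\sysP$ has a classical preferential model, by Theorem~\ref{thm:rep} for classical propositional logic. Replacing each valuation $v$ by the team $\{v\}$ shows $\TPL\sysP\subseteq\TPL\pref$. Systems~P and~C have bounded width, so by Theorem~\ref{thm:main} neither of them defines $\TPL\pref=\TPL\sysCL$.

Let ${\nm}\in\PDL\sysP$, and suppose that $\varphi\nm\gamma$ and $\psi\nm\gamma$. By (Or), both $\gamma$ and $\varphi\sqcup\psi$ are consequences of $\varphi\vee\psi$. By (T2), $\varphi\sqcup\psi\models\varphi\vee\psi$. So (CM) and (LLE) give $\varphi\sqcup\psi\nm\gamma$, and $\PDL\sysP\subseteq\PDL\sysG=\PDL\pref$. This inclusion is strict because $\PDL\pref$ violates (Or)~\cite[Prop.~14]{SMK}. Proposition~\ref{prop:flat} gives $\PDL\pref\neq\PDL\sysCL$.

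Finally, take ${\nm}\in\TPL\sysC\setminus\TPL\sysCL$. For a $\PDL$-formula $\varphi$, let $\varphi^f=\Theta_{\{v\,\mid\,\{v\}\models\varphi\}}$. This operation preserves $\models$. Up to equivalence, it commutes with $\wedge$ and fixes flat formulas. So the relation $\{(\varphi,\psi)\mid\varphi^f\nm\psi^f\}$ satisfies System~C and violates (Loop).
\end{proof}

\section{Conclusion}

\begin{figure}[t]
\[
\begin{array}{c}
\TPL\pref\cap\TPL\sysP=\TPL\sysP\ \subsetneq\ \TPL\pref=\TPL\sysCL\ \subsetneq\ \TPL\sysC\\[2ex]
\PDL\pref\cap\PDL\sysP=\PDL\sysP\ \subsetneq\ \PDL\pref=\PDL\sysG\ \subsetneq\ \PDL\sysCL\ \subsetneq\ \PDL\sysC
\end{array}
\]
\caption{The classes of entailment relations for $\TPL$ and $\PDL$. Of the four inclusions left open in~\cite[Fig.~1]{SKM}, two are the equalities on the far left. The other two are the strict inclusions in the first line.}
\label{fig:landscape}
\end{figure}

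For the team logics of Definition~\ref{def:logic}, we have determined when preferential entailment has an axiomatisation of bounded width and when it has a schematic one. Global disjunction decides the first question and flatness the second, and the two conditions exclude each other. For dependence logic, System~P becomes sound and complete once its disjunction is read globally. No schematic rules in $\wedge$ and $\vee$ can achieve the same. Figure~\ref{fig:landscape} shows the resulting picture.

Three questions remain. The classification assumes the empty team property, so logics with a non-emptiness atom are not covered. Postulates that quantify existentially over antecedents fall outside both of our notions of axiomatisation. It also remains to be seen whether ranked models, and with them rational and lexicographic inference over teams, admit a similar classification.

\end{document}
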